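# OPTIMAL POSTERIOR RATES IN BAYESIAN TRANSFER FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a linear system whose impulse response has $\ell_1$ tails of order $k^{-\beta}$, McVinish, Braslavsky and Mengersen proved that a sieve posterior converges in an averaged Hellinger distance at the rate $n^{-\beta/(2\beta+1)}\log n$. This paper constructs a different prior, using neither $\beta$ nor the input, which gives the rate $n^{-(2\beta+1)/(4\beta+4)}$ for every bounded input and regular noise. Two further properties are proved for Gaussian noise of known variance. On each bounded input, the posterior risk is within a factor $O(\log n)$ of the minimax risk for that input, up to an additive $O(\log n/n)$. If the input is bounded white noise passed through an exponentially stable filter with exponentially stable inverse, the same posterior has the exact minimax rate in $H_2$ and, for $\beta>1/2$, in $H_\infty$.

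**Keywords:** Transfer functions, Non-parametric identification, Posterior convergence, Minimax rates, Model error

## 1. INTRODUCTION

Robust control design needs a nominal model together with a bound on its error (Reinelt *et al.*, 2002). McVinish *et al.* (2006) proposed to obtain both from a nonparametric posterior distribution, and their main theorem gives a rate of convergence for that posterior. The rate is the same for all bounded inputs. It is measured by a distance between output distributions, which does not by itself control the error in the transfer function.

Much more is now known about related models. Arbel *et al.* (2013) give a general theory of sieve priors. In the Gaussian sequence model an $\ell_1$ tail condition defines a Besov body, whose minimax rate is due to Donoho and Johnstone (1998). Gao *et al.* (2020) attain such rates with a posterior, and treat general regression designs with priors that depend on the design; see also Agapiou *et al.* (2025). Rigollet and Tsybakov (2011) show that sparse exponential weights are optimal over $\ell_1$ balls for the least favourable design. Zhang (2013) gives an estimator that is within a logarithmic factor of minimax over an $\ell_1$ ball for each design. When the radius is unknown, his bound on the mean squared error has an additional term of order $(\log n/n)^{1/2}$.

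For point estimates of transfer functions, minimax theory and adaptation go back to Goldenshluger (1998); see also Tu *et al.* (2017). Gaussian and non-Gaussian priors for impulse responses are developed by Pillonetto and De Nicolao (2010) and Pillonetto and Bisiacco (2026). Adaptive posterior rates in a supremum norm were obtained by Hoffmann *et al.* (2015) and Yoo *et al.* (2017), using priors that are sparse in one wavelet basis. The present problem calls for two kinds of sparsity: the $H_2$ rate is reached by selecting lags, and the $H_\infty$ rate by selecting frequencies.

This paper shows that one prior can serve all of these purposes. Theorem 1 improves the exponent of McVinish *et al.* (2006) for every $\beta>0$, removes their logarithm and one of their assumptions, and adds a bound that adapts to the input. Theorem 3 gives lower bounds for Gaussian noise. Theorem 4 gives simultaneous minimax rates in $H_2$ and, for $\beta>1/2$, in $H_\infty$, under Gaussian noise and filtered white input. The exponents are familiar from the work above. What appears to be new is that a single posterior attains them together while adapting to the input.

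## 2. PRELIMINARIES

The data are generated by

$$y(t)=\sum_{j\ge1}g_j\,u(t-j+1)+e(t),\qquad t=1,\dots,n, \tag{1}$$

where $n\ge3$. The input is known for all $t\le n$ and satisfies $|u(t)|\le U$. Write (1) as $y=Xg+e$. The columns of $X$ satisfy $\|X_j\|^2\le nU^2$.

The Euclidean norm is denoted by $\|\cdot\|$. For an impulse response it equals the $H_2$ norm of the transfer function. Also $\|f\|_{H_\infty}=\sup_\omega|\sum_jf_je^{-\mathrm ij\omega}|$. The unit impulse at lag $j$ is $\delta_j$, and $I_m=\{j:2^m\le j<2^{m+1}\}$ for $m\ge0$.

An *envelope* is a nonincreasing sequence $\tau$ with $0\le\tau_k\le Lk^{-\beta}$, where $\beta,L>0$. It defines the class

$$\mathcal G(\tau)=\Big\{g:\sum_{j\ge k}|g_j|\le\tau_k\text{ for all }k\ge1\Big\}.$$

When $\tau_k=Lk^{-\beta}$ the class is written $\mathcal G_{\beta,L}$.

The noise is independent and identically distributed with a known density $p$. It is assumed to be *regular*, meaning that for some $B$ and all real $s$,

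$$\int p(e)\log\frac{p(e)}{p(e-s)}\,de\le Bs^2. \tag{2}$$

Gaussian and Laplace noise are regular. Let $p_{f,t}$ be the density of $y(t)$ under the impulse response $f$, let $p_f$ be the likelihood, and set

$$d_n^2(f,g)=\frac1n\sum_{t=1}^n\int\big(\sqrt{p_{f,t}}-\sqrt{p_{g,t}}\big)^2 .$$

Theorem 1 of McVinish *et al.* (2006) gives the rate $n^{-\beta/(2\beta+1)}\log n$ in $d_n$. It assumes that $g\in\mathcal G_{\beta,L}$ for some $L$, and also that $g_j$ is bounded relative to its prior standard deviation.

The information in an input will be measured as follows. For a positive semidefinite matrix $A$ put $\gamma(A)=\operatorname{tr}A(I+A)^{-1}$. Define

$$\Gamma_n(u,\tau)=\sup_\sigma\gamma(D_\sigma X'XD_\sigma), \tag{3}$$

where $D_\sigma=\operatorname{diag}(\sigma)$ and $\sigma$ ranges over the finitely supported members of $\mathcal G(\tau)$. This is an effective number of degrees of freedom, and it is at most $\operatorname{rank}X\le n$.

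The letter $C$ denotes a positive constant whose value may change between appearances.

## 3. A BAYESIAN APPROACH

### 3.1 The prior

Put $\lambda=(\log n/n)^{1/2}$ and $N=\sqrt n/\log^2n$. Let $\mathcal D$ be the indexed family consisting of the impulses $\delta_1,\dots,\delta_n$ and the *bursts*

$$2^{-m/2}\cos(\omega j)1_{I_m}(j),\qquad 2^{-m/2}\sin(\omega j)1_{I_m}(j),$$

where $2^m\le N$ and $\omega$ runs over the multiples of $2\pi2^{-m-3}$ in $[0,2\pi)$. Then $|\mathcal D|\le33n$, and $\|a\|\le1$ for $a\in\mathcal D$. Dictionaries of impulses and sinusoids are standard in sparse approximation (Donoho and Huo, 2001).

The parameter is $\zeta=(K,R,x,w)$. Here $K$ and $R$ are positive integers, $x$ is a finitely supported integer sequence, and $w\in\mathbb Z^{\mathcal D}$. Its impulse response and its *cost* are

$$f=2^{-R}x+\lambda\sum_{a\in\mathcal D}w_a\,a,$$

$$c(\zeta)=K+R+\sum_{j:x_j\ne0}\{\kappa_K(j)+\log|x_j|\}+\log n\sum_a|w_a|,$$

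where $\kappa_K(j)=1+\min\{\log j,\ \log_+^2(j/K)\}$.

The prior is $\Pi_n(\zeta)\propto e^{-8c(\zeta)}$. Conditioning on $w=0$ gives a prior $\Pi_0$ that does not depend on $n$. Neither prior involves $u$, $\tau$, $\beta$ or $L$. The posterior is written $\Pi(\cdot\mid y)$.

There is an absolute constant $Z$ such that

$$\sum_\zeta e^{-2c(\zeta)}\le Z. \tag{4}$$

Indeed,

$$\sum_je^{-2\kappa_K(j)}\le e^{-2}\Big(2+K+K\int_0^\infty e^{s-2s^2}ds\Big)\le e^{-2}(2+2.5K).$$

Since $\sum_{i\ne0}i^{-2}=\pi^2/3$, summation over $x$ contributes a factor of at most $e^{1+1.2K}$, which is summable against $e^{-2K-2R}$. Summation over $w$ contributes at most $\{1+2/(n^2-1)\}^{33n}$, which is bounded.

As $\|f\|_1\le2e^{c(\zeta)}$, inequality (4) also shows that the prior mean of $\|f\|_1$ is bounded uniformly in $n$.

### 3.2 Rate of convergence

**Theorem 1.** Assume (2), and let the prior be $\Pi_0$ or $\Pi_n$. There is a constant $C=C(\beta,L,U,B)$ such that, for every input bounded by $U$, every envelope $\tau$ and every $g\in\mathcal G(\tau)$,

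$$\mathbb E\int d_n^2(f,g)\,d\Pi(\zeta\mid y)\le C\min\Big\{n^{-\frac{2\beta+1}{2\beta+2}},\ \{1+\Gamma_n(u,\tau)\}\frac{\log n}{n}\Big\}. \tag{5}$$

In particular, for any $M_n\to\infty$,

$$\Pi\big(d_n(f,g)>M_n\,n^{-(2\beta+1)/(4\beta+4)}\mid y\big)\to0\quad\text{in probability.}$$

PROOF. *Step 1: reduction to approximation.* This step uses the square root argument of Barron and Cover (1991) and Walker (2004). Let

$$D(f)=-\log\mathbb E(p_f/p_g)^{1/2},$$

so that $D(f)\ge nd_n^2(f,g)/2$. Fix $\zeta^*$ with $w=0$, impulse response $f^*$ and cost $c^*$. The posterior mass of $\zeta$ is at most $1$, and at most $e^{-8(c-c^*)}p_f/p_{f^*}$. It is therefore at most the square root of the latter quantity. Hence

$$\int e^{D+c}\,d\Pi(\zeta\mid y)\le e^{4c^*}\Big(\frac{p_g}{p_{f^*}}\Big)^{1/2}\sum_\zeta e^{-3c}\,e^{D(f)}\Big(\frac{p_f}{p_g}\Big)^{1/2}.$$

By (4) the last sum has mean at most $Z$. Take logarithms, apply Jensen's inequality on each side, and use (2). This gives

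$$\mathbb E\int(D+c)\,d\Pi(\zeta\mid y)\le4c^*+\tfrac B2\|X(f^*-g)\|^2+\log Z. \tag{6}$$

*Step 2: rounding.* Let $b\in\ell_1$ and $K\ge1$, and take $R=\lceil\frac12\log_2n\rceil$. Round the numbers $2^Rb_j$ independently to adjacent integers $x_j$, with $\mathbb Ex_j=2^Rb_j$.

Both $P(x_j\ne0)$ and $\operatorname{var}x_j$ are at most $\min(1,2\sqrt n|b_j|)$, and $|x_j|\le1+2\sqrt n|b_j|$. Thus $x$ is almost surely finitely supported. By independence, $\mathbb E\|X(2^{-R}x-b)\|^2\le U^2\sum_j\operatorname{var}x_j$. Some realization therefore satisfies

$$c^*+\|X(f^*-b)\|^2\le C\Big[K+\log n+\sum_j\big\{\kappa_K(j)\min(1,\sqrt n|b_j|)+\log(1+\sqrt n|b_j|)\big\}\Big]. \tag{7}$$

*Step 3: the first bound.* Take $b=g$ and $K=\lceil n^{1/(2\beta+2)}\rceil$, and put $s_m=2^m/K$. Concavity and $\sqrt n\le K^{\beta+1}$ give

$$\sum_{j\in I_m}\log(1+\sqrt n|g_j|)\le Ks_m\log(1+Ls_m^{-\beta-1}).$$

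On $I_m$ one has $\kappa_K(j)\le1+\log_+^2(2s_m)$. Since $\min(1,s)\le2\log(1+s)$, the sum in (7) is at most

$$CK\sum_ms_m\{1+\log_+^2(2s_m)\}\log(1+Ls_m^{-\beta-1})\le CK.$$

The last inequality holds because $s_m$ is a geometric progression and the summand decays like a power of $s_m$ at both $0$ and $\infty$. By (6),

$$\mathbb E\int(D+c)\,d\Pi(\zeta\mid y)\le Cn^{1/(2\beta+2)}. \tag{8}$$

*Step 4: the second bound.* Put $\bar\Gamma=\Gamma_n(u,\tau)+L^2$. It suffices to find $b$ with at most $8\bar\Gamma$ nonzero entries, all at lags below $(2n)^{1/\beta}$, such that

$$\|X(b-g)\|^2+\|b-g\|^2\le C(1+\bar\Gamma)\log n. \tag{9}$$

For then $\max_j|b_j|\le Cn$, and each nonzero entry contributes $O(\log n)$ to (7) with $K=1$. The second bound follows from (6).

The construction removes a few dominant directions and treats the remainder as an $\ell_1$ problem, as in Zhang (2013). Here the directions must be columns of $X$, because the prior does not know the input.

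Let $M=\lceil\log_2n\rceil$. For $1\le m\le M$ put $L_m=2^{-m}L$ and $\mathcal B_m=\{j:L_m<\tau_j\le2L_m\}$, discarding empty blocks. All these lags are below $(2n)^{1/\beta}$. If $g^\circ$ is the restriction of $g$ to them, then $\|g-g^\circ\|_1\le L/n$. It is thus enough to prove (9) for $g^\circ$.

For $j\in\mathcal B_m$ define $v_j=\frac12L_m(X_j,\delta_j)\in\mathbb R^n\oplus\ell_2$. These vectors are linearly independent. Suppose that $\eta_j\ge0$ and $\sum_{j\in\mathcal B_m}\eta_j\le1$ for each $m$. Then $\sigma_j=\eta_jL_m/2$ defines a member of $\mathcal G(\tau)$, since its tail from any $k\in\mathcal B_m$ is at most $L_m<\tau_k$. The Gram matrix of the $\eta_jv_j$ is $D_\sigma X'XD_\sigma+D_\sigma^2$. Adding a positive semidefinite matrix increases $\gamma$ by at most its trace, so

$$\gamma\big(\operatorname{Gram}(\eta_jv_j)\big)\le\bar\Gamma. \tag{10}$$

For a set $S$ of these lags, let $[S]$ be the span of $\{v_j:j\in S\}$. Let $V(S)$ be the square root of their Gram determinant, with $V(\emptyset)=1$. Three sets will be selected.

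The first selection is a weighted form of the maximal volume principle (Goreinov and Tyrtyshnikov, 2001). Choose $S$ to maximize $V(S)/\prod_mk_m!$, where $k_m=|S\cap\mathcal B_m|$. Removing or adding one lag shows that

$$\operatorname{dist}(v_j,[S\setminus\{j\}])\ge k_m\quad(j\in S\cap\mathcal B_m),\qquad \operatorname{dist}(v_j,[S])\le k_m+1\quad(j\in\mathcal B_m). \tag{11}$$

Let $A$ be the Gram matrix of the vectors $v_j/k_m$, $j\in S\cap\mathcal B_m$, over all $m$. By the first inequality in (11), the diagonal entries of $A^{-1}$ are at most $1$. Jensen's inequality then gives $\gamma(A)=\operatorname{tr}(I+A^{-1})^{-1}\ge|S|/2$. Hence $|S|\le2\bar\Gamma$ by (10).

The second selection is Maurey's sampling argument (Pisier, 1981). Since $\sum_{j\in\mathcal B_m}|g_j|\le2L_m$, the vector $\mu=(Xg^\circ,g^\circ)$ equals $4\sum_m\mu_m$, with $\mu_m$ in the convex hull of $\{\pm v_j:j\in\mathcal B_m\}$. Independently for each $m$, replace $\mu_m$ by the average of $k_m+1$ independent draws from this set, each with mean $\mu_m$. Call the result $\hat\mu$. By the second inequality in (11), some realization has

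$$\operatorname{dist}^2(\mu-\hat\mu,[S])\le16\sum_m(k_m+1)\le16(|S|+M). \tag{12}$$

Let $S_1$ contain the lags drawn from blocks with $k_m\ge1$, so that $|S_1|\le2|S|$. Let $S_0$ contain the other lags drawn. There is at most one of these in each block.

The third selection is volume sampling (Deshpande *et al.*, 2006). Draw $S_2\subset S_0$ with probability proportional to $V(S_2)^2$. If $A_0$ is the Gram matrix of $\{v_j:j\in S_0\}$, then $\sum_{S_2}s^{|S_2|}V(S_2)^2=\det(I+sA_0)$. Logarithmic differentiation at $s=1$ and (10) give $\mathbb E|S_2|=\gamma(A_0)\le\bar\Gamma$.

For $j\notin S_2$ one has $V(S_2)^2\operatorname{dist}^2(v_j,[S_2])=V(S_2\cup\{j\})^2$. Summing this identity shows that

$$\mathbb E\sum_{j\in S_0}\operatorname{dist}^2(v_j,[S_2])=\mathbb E|S_2|.$$

So for some $S_2$, both $|S_2|$ and this sum of squared distances are at most $2\bar\Gamma$. By the Cauchy–Schwarz inequality,

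$$\operatorname{dist}^2(\hat\mu,[S_1\cup S_2])\le32M\bar\Gamma. \tag{13}$$

Let $(Xb,b)$ be the projection of $\mu$ on $[S\cup S_1\cup S_2]$. It uses at most $8\bar\Gamma$ lags, and (12) and (13) give (9). This completes the proof.

**Remark 2.** The noise density may contain an unknown parameter $\theta$ in an open subset of $\mathbb R^d$. Suppose that the divergence from $p(\cdot\mid\theta)$ to $p(\cdot-s\mid\vartheta)$ is at most $B(s^2+\|\vartheta-\theta\|^2)$ for $\vartheta$ near $\theta$. Adjoin to $\zeta$ an admissible value $\vartheta=2^{-R'}x'$, with $R'\ge1$ and $x'\in\mathbb Z^d$, at cost $R'+\sum_i\log(1+|x_i'|)$. Then (4) persists, and rounding $\theta$ to accuracy $n^{-1/2}$ adds $O(\log n)$ to (6). Thus, for large $n$, (5) holds for the distance between the output laws under $(f,\vartheta)$ and $(g,\theta)$, with $C$ depending also on $\theta$.

### 3.3 Optimality

Let $\mathcal R_n(u,\tau)=\inf_{\hat g}\sup_{g\in\mathcal G(\tau)}\mathbb E\,d_n^2(\hat g,g)$. The estimator may use $u$ and $\tau$ and may be randomized, so a draw from any posterior is allowed.

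**Theorem 3.** Let the noise be $N(0,\theta)$ with $\theta$ known. In (ii) and (iii) let $\tau_k=Lk^{-\beta}$ and let $n$ be large. All inputs are bounded by $U$.

(i) For every input and envelope, $\mathcal R_n(u,\tau)\ge\Gamma_n(u,\tau)/(Cn)$. Consequently the left side of (5) is at most

$$C\{\mathcal R_n(u,\tau)+n^{-1}\}\log n. \tag{14}$$

(ii) There are inputs with $\mathcal R_n(u,\tau)\ge C^{-1}n^{-(2\beta+1)/(2\beta+2)}$.

(iii) Let $\beta<1/3$. Consider any sequence of priors that do not depend on the input and under which the mean of $\|f\|_1$ is bounded. There are inputs $u_n$ and systems $g_n\in\mathcal G_{\beta,L}$ such that $\mathcal R_n(u_n,\tau)\le C/n$, while $\Pi(d_n^2(f,g_n)\ge\log n/(Cn)\mid y)\to1$ in probability. For such priors the factor $\log n$ in (14) cannot be reduced.

PROOF. (i) The squared Hellinger distance between $N(0,\theta)$ and $N(s,\theta)$ is $2(1-e^{-s^2/(8\theta)})$. It increases with $|s|$ and is at least $s^2/C$ for $|s|\le2UL$. Clipping the entries of $X\hat g$ to $[-UL,UL]$ therefore gives a vector $\hat\mu$ with $nd_n^2(\hat g,g)\ge\|\hat\mu-Xg\|^2/C$.

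Fix $\sigma$ as in (3), and put $A=D_\sigma X'XD_\sigma$. Let $g=D_\sigma s$, where the $s_j$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. Then $g\in\mathcal G(\tau)$. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) bounds the Bayes error matrix for $s$ from below by the inverse of the sum of the data and prior information matrices. That sum is $A/\theta+\pi^2I$. The Bayes risk for estimating $Xg$ is thus at least

$$\operatorname{tr}A(A/\theta+\pi^2I)^{-1}\ge\min(\theta,\pi^{-2})\,\gamma(A).$$

(ii) Let $m=\lfloor n^{1/(2\beta+2)}\rfloor$, and let the $u(t)$ be independent and uniform on $\{\pm U\}$. The leading $m\times m$ block of $X'X/n-U^2I$ has expected squared Frobenius norm at most $U^4m^2/n\to0$. For some input, that block of $X'X$ therefore has all its eigenvalues above $nU^2/2$. Taking $\sigma_j=Lm^{-\beta-1}$ for $j\le m$ gives $\Gamma_n\ge m/C$. Now apply (i).

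(iii) Put $J=\lceil n^{3/2}\rceil$ and $m=n\lceil\log n\rceil$. The range $[J,2J]$ contains at least $\sqrt n/(C\log n)$ disjoint intervals of $4m+1$ lags. For one of them, say $W$ with centre $j_0$, the prior mean of $\|f1_W\|_1$ is at most $C\log n/\sqrt n$.

Let $s=L(2J)^{-\beta}$, $g_n=s\delta_{j_0}$ and $\eta=(1-3\beta)/4$. By Markov's inequality, $\mathcal A=\{f:\|f1_W\|_1>s/2\}$ has prior mass at most $n^{-\eta}$. Take

$$u_n(t)=\alpha\,(1-|t+j_0-1|/m)_+,\qquad n\alpha^2s^2=\tfrac14\eta\theta\log n .$$

This is a slow pulse applied before observation starts, and $\alpha\to0$. The columns of $X$ outside $W$ vanish. Each column varies by at most $\alpha/\log n$, and the entries of $X_{j_0}$ are within $\alpha/\log n$ of $\alpha$.

It follows that, for every $g\in\mathcal G_{\beta,L}$, the squared distance from $Xg$ to the span of $X_{j_0}$ is at most $Cn\alpha^2s^2/\log^2n\le C$. Least squares on that column gives $\mathcal R_n\le C/n$.

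For $f\notin\mathcal A$, every entry of $X(g_n-f)$ lies in $[\alpha s/4,2\alpha s]$, so $d_n^2(f,g_n)\ge\log n/(Cn)$. Apply Jensen's inequality to the prior conditioned on $\mathcal A^c$. It shows that the prior integral of $p_f/p_{g_n}$ is at least $\frac12n^{-\eta/2}e^{\xi}$, where $\xi$ is a centred normal variable with variance $O(\log n)$. The integral over $\mathcal A$ has mean at most $n^{-\eta}$. Hence $\Pi(\mathcal A\mid y)\to0$ in probability. This completes the proof.

## 4. CONVERGENCE OF THE TRANSFER FUNCTION

Recovering $g$ itself requires an exciting input. In this section

$$u(t)=\sum_{i\ge0}\psi_i\,\nu(t-i). \tag{15}$$

The $\nu(t)$ are bounded, independent and identically distributed, with mean $0$ and variance $1$, and are independent of the noise. The filter $\psi$ has a causal inverse, and the coefficients of both decay exponentially. Any stable minimum phase rational filter qualifies.

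**Theorem 4.** Let the input satisfy (15), let the noise be $N(0,\theta)$ with $\theta$ known, and let the prior be $\Pi_n$. The limits below are uniform over $g\in\mathcal G_{\beta,L}$.

(i) For every $\beta>0$ and any $M_n\to\infty$,
$$\mathbb E\,\Pi\big(\|f-g\|>M_n\,n^{-(2\beta+1)/(4\beta+4)}\mid y\big)\to0.$$

(ii) For every $\beta>1/2$ there is a constant $C$ such that
$$\mathbb E\,\Pi\big(\|f-g\|_{H_\infty}>C(\log n/n)^{\beta/(2\beta+1)}\mid y\big)\to0.$$

(iii) Both rates are minimax. For large $n$ and either norm, every estimator has an error of at least a constant times the stated rate, with probability bounded away from zero, for some $g\in\mathcal G_{\beta,L}$.

PROOF. Write $r=f-g$ and take $n$ large. Part (ii) is proved by comparing the posterior masses of related parameter values. Adding an element of $\mathcal D$ controls the error at short lags. Replacing and deleting elements controls it at long lags.

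*Step 1: the input.* Let $\Psi$ be the lower triangular Toeplitz matrix of $\psi$. Put $T=\Psi'\Psi=\mathbb EX'X/n$ and $E=X'X/n-T$. The entries of $T$ and of $T^{-1}=\Psi^{-1}(\Psi^{-1})'$ are bounded by $Ce^{-|i-j|/C}$, so both are bounded on $\ell_1$ and $\ell_2$. Moreover,

$$\|q\|_{H_\infty}\le C\|Tq\|_{H_\infty}\qquad(q\in\ell_1). \tag{16}$$

To see this, note that $\Psi^{-1}$ is an exponentially weighted sum of delays, which preserve the $H_\infty$ norm. The transpose of a delay by $i$ deletes $i$ coefficients and shifts the rest, so its norm is at most $1+i$.

Put $l_j=\log(nj)$, and define $\|q\|_*=\sum_j l_j^{1/2}|q_j|$ and $\|q\|_{**}=\sum_j l_j|q_j|$. With probability tending to one, for all $v,q$ and all $a\in\mathcal D$,

$$|v'Eq|\le Cn^{-1/2}\|v\|_*\|q\|_*,\qquad|a'Eq|\le Cn^{-1/2}\|q\|_{**}. \tag{17}$$

This follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013),

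$$P(|\nu'Q\nu-\mathbb E\nu'Q\nu|>s)\le2\exp\{-\min(s^2/\|Q\|_F^2,\ s/\|Q\|_{op})/C\},$$

which extends to absolutely summable infinite forms by a limit. The variable $n(Eq)_j$ is a centred form of this kind, with $\|Q\|_F\le C\sqrt n\|q\|$ and $\|Q\|_{op}\le C\|q\|_1$.

Taking $q=\delta_i$, and using $|E_{ij}|\le C$, gives $P(|E_{ij}|>s)\le2e^{-ns^2/C}$. Taking $q=a$, and using $\|Q\|_{op}\le\|Q\|_F$, gives $P(\sqrt n|(Ea)_j|>s)\le2e^{-s/C}$ for $s\ge1$. Union bounds yield $|E_{ij}|\le C(l_il_j/n)^{1/2}$ and $|(Ea)_j|\le Cl_j/\sqrt n$ for all indices, which is (17). From now on fix an input satisfying (17).

*Step 2: proof of (i).* Let $k=n^{1/(2\beta+2)}$ and $\bar k=k\log n$. For Gaussian noise $D(f)=\|Xr\|^2/(8\theta)$. By (8), the posterior mass of

$$\mathcal S=\{\zeta:c(\zeta)+\|Xr\|^2\le\bar k\}$$

tends to one. Here and below, such limits are in probability.

For $\zeta\in\mathcal S$, consider the lags with $x_j\ne0$, $w_{\delta_j}\ne0$ or $|g_j|\ge\lambda$. Their weights $l_j$ sum to at most $C\bar k\log n$. For the first kind this follows from $\log j\le\log K+\kappa_K(j)$, and for the second from $j\le n$. There are at most $k+Lk^{-\beta}/\lambda\le Ck$ lags of the third kind, and none exceeds $(L/\lambda)^{1/\beta}$.

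Let $\mathcal F$ consist of these lags and all $j\le2N$. It contains the support of $f$, and $\sum_{\mathcal F}l_j=o(\sqrt n)$. By (17) and the Cauchy–Schwarz inequality,

$$n\|q\|^2/C\le\|Xq\|^2\le Cn\|q\|^2\quad\text{for }q\text{ supported in }\mathcal F. \tag{18}$$

Summation over dyadic blocks gives

$$\|g1_{[m,\infty)}\|_{**}\le Cm^{-\beta}\log n\qquad(1\le m\le n). \tag{19}$$

Splitting $r$ over $\mathcal F$ and its complement, we obtain

$$|r'Er|\le o(1)\|r\|^2+Cn^{-1/2}N^{-2\beta}\log^2n.$$

The last term is $o(k/n)$, because $1/2-\beta<1/(2\beta+2)$. Thus $\|r\|^2\le C(\|Xr\|^2+k)/n$ on $\mathcal S$. Together with (8), this proves (i).

*Step 3: adding one element.* From now on $\beta>1/2$, so that $\bar k^3/n$ tends to zero at a polynomial rate. Uniformly on $\mathcal S$,

$$\|r\|_{**}\le C(\sqrt N+\bar k)(\bar k/n)^{1/2}\log n+CN^{-\beta}\log n=o(1). \tag{20}$$

The map $w_a\mapsto w_a\pm1$ is a bijection of the parameter space, and it raises the cost by at most $\log n$. Therefore

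$$\int\frac{p_{f\pm\lambda a}}{p_f}\,d\Pi(\zeta\mid y)\le n^8.$$

Outside a set of posterior mass at most $66/n$, all these likelihood ratios are at most $n^{10}$. Their logarithms are

$$\{\pm\lambda\langle Xa,e-Xr\rangle-\lambda^2\|Xa\|^2/2\}/\theta.$$

Since $\|Xa\|^2\le Cn$, we also have $\max_a|\langle Xa,e\rangle|\le Cn\lambda$ with probability tending to one. It follows that $|\langle Xa,Xr\rangle|\le Cn\lambda$. By (17) and (20), the posterior concentrates on the subset $\mathcal S_1\subset\mathcal S$ where

$$|a'Tr|\le C\lambda\quad\text{for all }a\in\mathcal D. \tag{21}$$

On $\mathcal S_1$ the entries of $Tr$ are $O(\lambda)$ up to lag $n$, and $O(1)$ beyond it. The decay of $T^{-1}$ gives $|r_j|\le C\lambda$ for $j\le n/2$.

*Step 4: replacing the tail.* Let $\varepsilon\in(0,1]$ be a constant, to be chosen in Step 5. Until then $C$ does not depend on $\varepsilon$, although the required size of $n$ may.

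Let $J$ be the smallest power of two with $LJ^{-\beta}\le\varepsilon\lambda\sqrt J$, and put $s=LJ^{-\beta}/\lambda$. Then

$$J\asymp(n/\log n)^{1/(2\beta+1)},\qquad s\le\varepsilon\sqrt J,\qquad s\to\infty.$$

Both $J/\bar k$ and $N/J$ grow at polynomial rates. In particular, $\kappa_K(j)=1+\log j\ge l_j/C$ whenever $j\ge J$ and $K\le\bar k$.

Let $r^-=r1_{[1,J)}$ and $\rho=\|r^-\|_{**}$. On $\mathcal S_1$,

$$\|(Tr^-)1_{[J,\infty)}\|_1\le C\lambda,\qquad\rho\le C(J\bar k/n)^{1/2}\log n. \tag{22}$$

Hence $\rho\to0$ and $\rho\bar k/\sqrt J\to0$.

The *tail* of $\zeta$ consists of the $x_j$ with $j\ge J$ and the $w_a$ for impulses and blocks in $[J,\infty)$. Its cost $c^+$, computed with $\kappa_K(j)=1+\log j$, does not depend on $K$. As in (4), $\sum_{\rm tails}e^{-2c^+}\le C$.

Form $\zeta^0$ by replacing the tail with the following one. For $J\le j\le n$, the coefficient $w_{\delta_j}$ is $g_j/\lambda$ rounded towards zero, and all other tail coefficients vanish. This tail costs at most $s\log n$. The resulting impulse response $f^0$ satisfies $f^0-g=r^-+q$, where $q$ is supported in $[J,\infty)$ and $|q_j|\le\min(\lambda,|g_j|)$. For $j>n$ this uses $Ln^{-\beta}<\lambda$. By (17) and (19),

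$$\|q\|_1\le s\lambda,\qquad\|Xq\|^2\le Cns\lambda^2+C\sqrt n\,(s\lambda\log n)^2\le Cs\log n. \tag{23}$$

Write $d=f-f^0=v+b$, where $b$ is the contribution of the tail bursts. Let $t$ be the sum of $|w_a|$ over those bursts. Then $\max_j|b_j|\le t\lambda/\sqrt J$ and $\sqrt n\,t\lambda\le c^+\le\bar k$.

Put $\Lambda=c^++s\log n$. The vector $v$ is supported on a set $P$ with $\sum_Pl_j\le C\Lambda$. Since $v=d-b$,

$$\|v\|_*\le C\big(\sqrt\Lambda\,\|d\|+\Lambda t\lambda/\sqrt J\big).$$

Apply the first part of (17) to $v$, the second part to each burst, and (18) to $d$. This gives

$$n|d'Er^-|\le C\rho\big(\sqrt\Lambda\,\|Xd\|+\Lambda\bar k/\sqrt J+\Lambda\big)=o(1)(\|Xd\|^2+\Lambda).$$

Also $n|d'Tr^-|\le C\sqrt{\log n}\,\|Xd\|$ by (18) and (22). Together with (23), these bounds imply

$$|\langle Xd,X(f^0-g)\rangle|\le\|Xd\|^2/8+\theta c^++Cs\log n.$$

Let $W_d=\exp\{\langle e,Xd\rangle/(2\theta)-\|Xd\|^2/(8\theta)\}$, which has mean one. Expanding the likelihood ratio yields, for a constant $C_1$,

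$$\Pi(\zeta\mid y)\le\Pi(\zeta^0\mid y)\,W_d^2\exp\{-7c^+-\|Xd\|^2/(8\theta)+C_1s\log n\}.$$

The parameter $\zeta$ is determined by $\zeta^0$ and its tail, and $d$ is determined by $R$ and the tail. Also $\sum_{\zeta^0}\Pi(\zeta^0\mid y)\le1$. So the part of $\mathcal S_1$ on which $c^++\|Xd\|^2/(8\theta)>(C_1+1)s\log n$ has posterior mass at most

$$n^{-s}\Big(\sum_{R\le\bar k}\ \sum_{\rm tails}e^{-3c^+}W_d\Big)^2.$$

The expression in brackets has mean at most $C\bar k$, so this mass tends to zero.

Let $\mathcal S_2$ be the rest of $\mathcal S_1$. There $t\le Cs$, $|P|\le Cs$ and $\|d\|\le C\lambda\sqrt s$. Consequently

$$\|v\|_1\le|P|^{1/2}\|d\|+|P|\,t\lambda/\sqrt J\le Cs\lambda,\qquad\|v\|_{**}\le Cs^2\lambda\log n=o(1). \tag{24}$$

*Step 5: deleting the tail bursts.* For $\zeta\in\mathcal S_2$, form $\zeta^1$ by setting the coefficients of the tail bursts to zero. Its error is $r^1=r^-+q+v$. By (19) and (22)–(24),

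$$\|(Tr^1)1_{[J,\infty)}\|_1\le Cs\lambda\le C\varepsilon\lambda\sqrt J,\qquad\|r^1\|_{**}=o(1). \tag{25}$$

The entries of a tail burst are at most $J^{-1/2}$ in modulus. Hence (17) and (25) give

$$|\langle Xb,Xr^1\rangle|\le\{C\varepsilon+o(1)\}\,t\log n.$$

Choose $\varepsilon$ so that this is at most $\theta t\log n$ for large $n$. Then

$$\Pi(\zeta\mid y)\le\Pi(\zeta^1\mid y)\,n^{-7t}\exp\{\langle e,Xb\rangle/\theta-\|Xb\|^2/(2\theta)\}.$$

The exponential has mean one, and it depends on $\zeta$ only through the deleted coefficients. Sum first over $\zeta^1$ and then over those coefficients. The expected posterior mass of $\mathcal S_2\cap\{t\ge1\}$ is at most $\{1+2/(n^7-1)\}^{33n}-1$, which tends to zero.

*Step 6: proof of (ii).* It remains to consider $\zeta\in\mathcal S_2$ with $t=0$, so that $r=r^1$.

By Bernstein's inequality, the derivative of a polynomial of degree below $2^m$ is bounded on the unit circle by $2^m$ times the supremum of the polynomial. That supremum is therefore at most $(1-\pi/8)^{-1}$ times the maximum over the frequency grid of Section 3.1. For $2^m<J$, inequality (21) thus gives

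$$\|(Tr)1_{I_m}\|_{H_\infty}\le C2^{m/2}\lambda.$$

Summing over $m$ and using (25) yields $\|Tr\|_{H_\infty}\le C\lambda\sqrt J$. Since $\lambda\sqrt J\asymp(\log n/n)^{\beta/(2\beta+1)}$, part (ii) follows from (16).

*Step 7: proof of (iii).* This is a standard application of Tsybakov (2009, Theorem 2.5). Suppose that $M+1\ge3$ hypotheses are pairwise $2\Delta$ apart, with Kullback–Leibler divergences at most $(\log M)/10$. That theorem states that any estimator then errs by at least $\Delta$, with probability bounded away from zero, under one of them. Here the divergence between the laws of $(u,y)$ under $f$ and $g$ is at most $Cn\|f-g\|^2$.

Every sequence supported in $[1,m]$ and bounded by $\alpha=\eta Lm^{-\beta-1}$, with $\eta\le1$, belongs to $\mathcal G_{\beta,L}$. Divergences between such sequences are at most $C\eta^2nm^{-2\beta-1}$.

For $H_2$ take $m=\lceil k\rceil$. The Varshamov–Gilbert bound supplies more than $2^{m/8}$ sequences in $\{0,\alpha\}^m$ that are pairwise at least $\alpha\sqrt{m/8}$ apart. Their divergences are at most $C\eta^2m$.

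For $H_\infty$ take $m=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$ and the sequences $\alpha\cos(2\pi ij/m)$, $1\le j\le m$, indexed by $1\le i<m/2$. Evaluation at the frequencies $2\pi i/m$ shows that they are pairwise at least $\alpha m/2$ apart. Their divergences are at most $C\eta^2\log n$.

In both cases a small fixed $\eta$ gives the claim. This completes the proof.

## 5. CONNECTION TO SET MEMBERSHIP

Let $f_\xi\in\ell_1$, $\xi\in\Xi$, be any family of nominal models. Set membership identification minimizes the largest error of $f_\xi$ over the unfalsified systems. A Bayesian counterpart replaces the largest error by a posterior quantile. Fix $0<\alpha<1$, and let $\hat\Delta(\xi)$ be the $(1-\alpha)$ posterior quantile of $\|f-f_\xi\|_{H_\infty}$.

**Corollary 5.** Under the assumptions of Theorem 4(ii), with probability tending to one,

$$\sup_{\xi\in\Xi}\big|\hat\Delta(\xi)-\|g-f_\xi\|_{H_\infty}\big|\le C(\log n/n)^{\beta/(2\beta+1)}.$$

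On the same event, the true error of any minimizer of $\hat\Delta$ exceeds the infimum over the family by at most twice this amount.

PROOF. With probability tending to one, the $H_\infty$ ball about $g$ in Theorem 4(ii) has posterior mass greater than $\max(\alpha,1-\alpha)$. For $f$ in that ball and every $\xi$, the quantities $\|f-f_\xi\|_{H_\infty}$ and $\|g-f_\xi\|_{H_\infty}$ differ by at most its radius. Both claims follow.

**Remark 6.** Suppose instead that the $e(t)$ are independent, have mean zero and satisfy a known bound $|e(t)|\le\bar e$. Form the posterior with a Gaussian likelihood of variance $\theta\ge\bar e^2$. Hoeffding's lemma gives $\mathbb E\exp\langle e,q\rangle\le\exp(\theta\|q\|^2/2)$. With $D(f)$ defined as $\|Xr\|^2/(8\theta)$, this inequality and $\mathbb Ee=0$ are the only properties of the noise used in (6) and in Steps 2–6 of Section 4. Theorem 4(i), (ii) and Corollary 5 therefore remain valid.

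## 6. EXAMPLES

### 6.1 Arbitrary bounded input

For $\beta=1$, Theorem 1 improves the rate in $d_n$ from $n^{-1/3}\log n$ to $n^{-3/8}$. For $\beta=1/2$ it improves it from $n^{-1/4}\log n$ to $n^{-1/3}$. As $\beta\to0$ the earlier exponent tends to $0$, while the new one tends to $1/4$.

### 6.2 Particular inputs and envelopes

Let $A=\sum_j\sigma_j^2X_jX_j'$, which has the same nonzero eigenvalues as the matrix in (3). The matrix $A(I+A)^{-1}$ is dominated by both $I$ and $A$. Hence, for any subspace $\mathcal V\subset\mathbb R^n$,

$$\Gamma_n(u,\tau)\le\dim\mathcal V+\sup_\sigma\sum_j\sigma_j^2\operatorname{dist}^2(X_j,\mathcal V).$$

The following rates in $d_n$ are obtained from Theorem 1 without changing the prior.

- If the input is a sum of $q$ sinusoids in steady state, then $X$ has rank at most $2q$. The rate is $(q\log n/n)^{1/2}$ for every $\beta>0$.
- If the input is a step applied at $t=1$, let $\mathcal V$ be the constant vectors. Then $\Gamma_n\le1+U^2\sup_\sigma\sum_j j\sigma_j^2$, which is bounded when $\beta>1/2$. In that case the rate is $(\log n/n)^{1/2}$.
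- If $\tau$ decays exponentially, let $\mathcal V$ be spanned by the first $\lceil C\log n\rceil$ columns. Then $\Gamma_n=O(\log n)$, and the rate is $n^{-1/2}\log n$ for every bounded input.

## 7. CONCLUSION

A prior built from quantized coefficients and sinusoidal bursts improves the posterior rate of McVinish *et al.* (2006) by a power of $n$. Under Gaussian noise it is nearly minimax for each bounded input, in the sense of (14). With filtered white input it is also minimax in $H_2$ and, for $\beta>1/2$, in $H_\infty$, so that the error of every nominal model can be estimated at the $H_\infty$ rate.

Several questions remain open. The $H_\infty$ result has not been proved for $\beta\le1/2$, or for a prior that is independent of $n$. The logarithm in (14) has been shown to be necessary only for $\beta<1/3$ and priors with bounded mean $\ell_1$ norm. The frequentist coverage of credible sets and the cost of sampling this posterior have not been studied.
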